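# Extensive-Form Game Abstraction Bounds: A Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

Kroer and Sandholm (2014) bound the regret incurred when an equilibrium of an abstract game is played in the original game, both games being finite and of perfect recall. Their proof first derives a bound involving *distribution error*, and then replaces that error by *nature error*. We prove the first bound by a single forward induction with two cases. The proof covers their whole framework, including multi-mapping. It applies to all lifted strategies and to approximate equilibria, and it gives optimal constants.

We also show that the replacement step fails, and that the theorem as printed is false. The printed bound follows from ours whenever distribution error is at most twice nature error. We also prove it for signal-tree abstractions with full support and no multi-mapping.

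**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Economics, Theory

**Additional Key Words and Phrases:** Extensive-form game; abstraction; regret; total variation

## 1. INTRODUCTION

Large games of imperfect information are usually solved indirectly: one builds a smaller game, solves it, and translates the solution back. In special classes of games nothing need be lost [Gilpin and Sandholm 2007]. In general the loss is hard to predict, and it can even grow when the abstraction is refined [Waugh et al. 2009]. Guarantees were obtained for stochastic games by Sandholm and Singh [2012], and for regret minimization in a class of imperfect-recall games by Lanctot et al. [2012].

Kroer and Sandholm [2014], henceforth KS, treat general games of perfect recall. Their main result, Theorem 4.2, says that if an abstract Nash equilibrium is translated into an *undivided lifted strategy*, then Player $i$ has regret at most

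$$2\epsilon^R+\overline W\sum_{k\in\mathcal H_i}\epsilon^0_k+2\overline W\sum_{k\in\mathcal H_0}\epsilon^0_k. \tag{1}$$

Here $\epsilon^R$ is the error in payoffs, $\epsilon_k^0$ is the error in nature's probabilities at height $k$, and $\overline W$ is the largest abstract payoff. The sums run over the heights of Player $i$ and of nature. Nearly all of their proof is spent on the bound

$$2\epsilon^R+\overline W\sum_{k\in\mathcal H_i}\epsilon^D_k+2\overline W\sum_{k\in\mathcal H_0}\epsilon^0_k, \tag{2}$$

where $\epsilon^D_k$ compares the player's real and abstract beliefs. The last step passes from (2) to (1) by their Proposition 3.1, which asserts that $\epsilon^D\le\epsilon^0$ for undivided lifted strategies.

Our results, all for finite games of perfect recall, are as follows.

1. We give a short proof of (2), with both sums halved, for every lifted strategy. The resulting constants are optimal. This yields (1) whenever $\epsilon_k^D\le2\epsilon_k^0$ at the player's heights, and so in every instance where the conclusion of their Proposition 3.1 holds.
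2. We show that Proposition 3.1 of KS is false, and that (1) can fail by an unbounded factor. **We therefore prove a corrected theorem, not the statement as printed.**
3. For abstractions with full support and lifts that we call *balanced*, we give a strategy-independent bound of the same form as (1). For signal-tree abstractions with full support and no multi-mapping, it implies (1) itself.

The argument of KS moves up the tree, comparing counterfactual values. It needs a new equilibrium refinement, three preparatory propositions with separate proofs, and a main induction that treats multi-mapped nodes separately in both its base case and its step. We instead move down the tree, and show that any real deviation can be imitated in the abstract game. Only an $\ell_1$ distance is tracked. Payoffs enter at the leaves, and the equilibrium condition is used once. No outside result is invoked.

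The closest later work is by the same authors. Kroer and Sandholm [2016] treat a class of imperfect-recall abstractions, again by backward induction over information sets. Kroer and Sandholm [2018] give an exact, strategy-dependent decomposition of abstraction error in a broader setting, and cover approximate equilibria. They also show by example that bounds of the earlier kind need a condition on reach probabilities. As we recall it, that work too compares a real deviation with an abstract strategy. We do not claim that idea, and we have not compared our proof with theirs line by line.

Our tools are classical. Defining a strategy by conditional action frequencies goes back to Kuhn [1953] and to Derman and Strauch [1966]. Accumulating one-step errors is the idea of the simulation lemma [Kearns and Singh 2002]; see Lobel and Parr [2024] for a sharp version. What we add is a coupling that makes these tools handle information sets and multi-mapping together.

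## 2. FRAMEWORK

We use the model of KS. The real game $M$ and the abstract game $M'$ are finite, have perfect recall, and have the same players. Primes mark objects of $M'$. The roots $r,r'$ have height $d$, and all leaves have height $0$. Each height has a single mover, the same in both games. Player $i$ moves at the heights in $\mathcal H_i$, and nature at those in $\mathcal H_0$. We write $A_s$ for the actions at node $s$, and $sa$ for the child reached by action $a$.

Leaf payoffs are $V_i(z)$ in $M$ and $W_i(z')\in[0,\overline W]$ in $M'$. Expected payoffs under behavioral profiles are $V_i(\sigma)$ and $W_i(\sigma')$. The *regret* of Player $i$ is $\max_\tau V_i(\tau,\sigma_{-i})-V_i(\sigma)$. In an *$\epsilon$-Nash equilibrium*, every player has regret at most $\epsilon$.

The probability of action $a$ at $s$ is $\sigma(s,a)$, also when nature moves. We write $\sigma_i(s)$ and $\sigma_0(s)$ for the products of Player $i$'s and of nature's probabilities on the path to $s$. The product of all probabilities other than Player $i$'s is $\sigma_{-i}(s)$, and $\sigma_{-0}(s)$ is defined likewise. These extend to sets of nodes by summation. Perfect recall implies that $\sigma_i(s)$ is constant on each information set of Player $i$, whatever her strategy.

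### 2.1. Abstraction functions

Functions $f$, $g$ and $h$ map information sets, actions and nodes to their abstract counterparts. They respect the game structure: $h(r)=r'$, $h(sa)=h(s)g(a)$, and $h(s)\in f(I)$ for $s\in I$.

Some nodes $s\in I$ may also be *multi-mapped* to a nonempty set $\phi(s)\subseteq f(I)$, onto which no other node of $I$ is mapped. For each $x\in\phi(s)$, the subtree at $s$ is then mapped to the subtree at $x$ by a function that respects $f$ and $g$ as $h$ does. Let $\Phi(s)$ be the set of all images of $s$ under $h$ and these subtree maps. Then

$$\Phi(s)\subseteq f(I)\ \text{ for } s\in I,\qquad x\in\Phi(s)\ \Longrightarrow\ x\,g(a)\in\Phi(sa)\ \text{ for } a\in A_s. \tag{3}$$

The *blocks* of an information set $I$ are the following pairs $(B,B')$:

- $(\{s\},\phi(s))$, for each multi-mapped $s\in I$;
- $(h^{-1}(x)\cap I,\{x\})$, for each remaining $x\in f(I)$.

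The sets $B$, some of which may be empty, partition $I$. The sets $B'$ partition $f(I)$. Moreover, $B'\subseteq\Phi(s)$ for every $s\in B$.

### 2.2. Lifting abstract strategies

*Definition 2.1.* A profile $\sigma$ is *lifted* from $\sigma'$ if, for all $I$ and all actions $a'$ at $f(I)$,
$$\sum_{a:\,g(a)=a'}\sigma(I,a)=\sigma'(f(I),a').$$
It is *undivided* if, in addition, $\sigma_{-0}(B)/\sigma_{-0}(I)=\sigma'_{-0}(B')/\sigma'_{-0}(f(I))$ for every block of every $I$ with $\sigma_{-0}(I)>0$.

## 3. ERROR TERMS

The *reward error* at a leaf is $\epsilon^R_{z,i}=\max_{x\in\Phi(z)}|V_i(z)-W_i(x)|$. At a player node, $\epsilon^R_{s,i}$ is the maximum over the children. At a nature node, it is their average under nature's probabilities. Let $\epsilon^R=\max_i\epsilon^R_{r,i}$.

The *nature error* at a height $k\in\mathcal H_0$ is

$$\epsilon^0_k=\max_{s\text{ at height }k}\ \max_{x\in\Phi(s)}\ \sum_{a'\in A_x}\Big|\sigma'(x,a')-\sum_{a:\,g(a)=a'}\sigma(s,a)\Big|.$$

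At an information set $I$ of Player $i$, define her *belief* $\mu_I$ and nature's distribution $\nu_I$ by

$$\mu_I(s)=\frac{\sigma_{-i}(s)}{\sigma_{-i}(I)},\qquad \nu_I(s)=\frac{\sigma_0(s)}{\sigma_0(I)}.$$

Define $\mu'_{I'}$ and $\nu'_{I'}$ in the same way in $M'$. Where a denominator vanishes, any distribution may be used. The *distribution error* and the *nature error* of $I$ are

$$\epsilon^D_I=\sum_{(B,B')}\big|\mu_I(B)-\mu'_{f(I)}(B')\big|,\qquad \epsilon^0_I=\sum_{(B,B')}\big|\nu_I(B)-\nu'_{f(I)}(B')\big|.$$

For $k\in\mathcal H_i$, let $\epsilon^D_k$ and $\epsilon^0_k$ be the maxima over information sets at height $k$. These are the error terms of KS. Their displayed definition of $\epsilon^D$ omits some subscripts $-i$, which we restore as in their proof.

## 4. LIFTED EQUILIBRIA HAVE BOUNDED REGRET

Fix a profile $\sigma$ lifted from $\sigma'$, a player $i$, and a strategy $\tau$ for her in $M$. Let $\Pr$ and $\mathbb E$ refer to the play of $(\tau,\sigma_{-i})$. At height $k$ this play visits a node $s_k$ and takes an action $a_k$. At player heights, $I_k$ is the information set containing $s_k$. Put

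$$\eta=\sum_{k\in\mathcal H_0}\epsilon^0_k,\qquad \delta(\tau)=\sum_{k\in\mathcal H_i}\mathbb E\big[\epsilon^D_{I_k}\big].$$

We first show that $\tau$ can be imitated in the abstract game. The imitating strategy plays each abstract action as often as $\tau$ does.

PROPOSITION 4.1. *There is a strategy $\tau'$ in $M'$ such that*

$$|V_i(\tau,\sigma_{-i})-W_i(\tau',\sigma'_{-i})|\le\epsilon^R+\tfrac12\overline W\,(\eta+\delta(\tau)). \tag{4}$$

*Moreover,*

$$|V_i(\sigma)-W_i(\sigma')|\le\epsilon^R+\tfrac12\overline W\,\eta. \tag{5}$$

PROOF. For an information set $I'$ of Player $i$ at height $k$, let
$$\tau'(I',a')=\Pr\big(g(a_k)=a'\mid f(I_k)=I'\big),$$
choosing any distribution if the condition has probability zero.

We follow the real play with a *shadow* in $M'$, defined by $x_d=r'$ and $x_{k-1}=y_k\,g(a_k)$. If $k\notin\mathcal H_i$, then $y_k=x_k$. If $k\in\mathcal H_i$, let $(B,B')$ be the block with $s_k\in B$. We then draw $y_k$, with fresh randomness, from $\mu'_{f(I_k)}$ conditioned on $B'$, or uniformly from $B'$ if it has mass zero. The shadow does not influence the real play, and by (3) we always have $x_k,y_k\in\Phi(s_k)$.

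Let $p_k$ be the law of $x_k$. Let $q_k$ be the law of the node at height $k$ when $(\tau',\sigma'_{-i})$ is played in $M'$. Put $\Delta_k=\|p_k-q_k\|_1$, so that $\Delta_d=0$. We bound $\Delta_{k-1}$ by passing through an intermediate distribution $\tilde p$.

*Case 1: $k\notin\mathcal H_i$.* Let $\tilde p(xa')=p_k(x)\sigma'(x,a')$. Given $s_k$ and $x_k$, the law of $g(a_k)$ equals $\sigma'(x_k,\cdot)$ if an opponent moves, because $\sigma$ is lifted. It is within $\ell_1$ distance $\epsilon^0_k$ of $\sigma'(x_k,\cdot)$ if nature moves. So $\|p_{k-1}-\tilde p\|_1$ is $0$ or at most $\epsilon^0_k$, respectively. Since $q_{k-1}(xa')=q_k(x)\sigma'(x,a')$, we also have $\|\tilde p-q_{k-1}\|_1=\Delta_k$.

*Case 2: $k\in\mathcal H_i$.* By perfect recall in $M$, given $I_k=I$, the node $s_k$ has law $\mu_I$ and is independent of $a_k$. So, given $I_k=I$, the node $y_k$ is also independent of $a_k$. Its law $\lambda_I$ gives mass $\mu_I(B)$ to each $B'$, and is proportional to $\mu'_{f(I)}$ within each $B'$ of positive $\mu'_{f(I)}$-mass. Hence $\|\lambda_I-\mu'_{f(I)}\|_1=\epsilon^D_I$. For $y\in I'$,

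$$p_{k-1}(ya')=\sum_{I:\,f(I)=I'}\Pr\big(I_k=I,\ g(a_k)=a'\big)\,\lambda_I(y).$$

Define $\tilde p$ by replacing each $\lambda_I$ in this sum with $\mu'_{I'}$. Then $\|p_{k-1}-\tilde p\|_1\le\mathbb E[\epsilon^D_{I_k}]$. Since $x_k\in f(I_k)$, the definition of $\tau'$ gives the first identity below, and perfect recall in $M'$ gives the second:

$$\tilde p(ya')=p_k(I')\,\tau'(I',a')\,\mu'_{I'}(y),\qquad q_{k-1}(ya')=q_k(I')\,\tau'(I',a')\,\mu'_{I'}(y).$$

Therefore $\|\tilde p-q_{k-1}\|_1=\sum_{I'}|p_k(I')-q_k(I')|\le\Delta_k$.

The triangle inequality, summed over all heights, now gives $\Delta_0\le\eta+\delta(\tau)$. Because $W_i$ takes values in $[0,\overline W]$, its expectations under $p_0$ and $q_0$ differ by at most $\tfrac12\overline W\Delta_0$. Finally, the recursion defining reward error gives $\mathbb E[\epsilon^R_{s_{k-1},i}]\le\mathbb E[\epsilon^R_{s_k,i}]$, so

$$\mathbb E\,|V_i(s_0)-W_i(x_0)|\le\mathbb E[\epsilon^R_{s_0,i}]\le\epsilon^R.$$

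This proves (4). For (5), take $\tau=\sigma_i$ and $\tau'=\sigma'_i$, and set $y_k=x_k$ at all heights. Since $\sigma_i$ is lifted, Case 1 applies at every height, and $\Delta_0\le\eta$. □

The main result follows at once.

THEOREM 4.2. *Let $M'$ be an abstraction of $M$ as in Section 2. Let $\sigma'$ be an $\epsilon'$-Nash equilibrium of $M'$, and let $\sigma$ be any profile lifted from it. Then the regret of Player $i$ under $\sigma$ is at most*

$$\epsilon'+2\epsilon^R+\tfrac12\overline W\sum_{k\in\mathcal H_i}\epsilon^D_k+\overline W\sum_{k\in\mathcal H_0}\epsilon^0_k. \tag{6}$$

*For $\epsilon'=0$ this implies (2). It also implies (1) if $\epsilon^D_k\le2\epsilon^0_k$ for all $k\in\mathcal H_i$.*

PROOF. Given $\tau$, take $\tau'$ from Proposition 4.1. Adding (4), (5) and the equilibrium condition $W_i(\tau',\sigma'_{-i})\le W_i(\sigma')+\epsilon'$ gives

$$V_i(\tau,\sigma_{-i})-V_i(\sigma)\le\epsilon'+2\epsilon^R+\tfrac12\overline W\delta(\tau)+\overline W\eta. \tag{7}$$

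Now use $\delta(\tau)\le\sum_{k\in\mathcal H_i}\epsilon^D_k$. □

*Examples where the constants are attained.* Let $0<\theta<\frac12$. Consider a single player who is indifferent between two actions in $M'$, and chooses the one that is worse in $M$.

- Suppose the actions pay $\frac12$ in $M'$ and $\frac12\pm\theta$ in $M$. Her regret is $2\theta=2\epsilon^R$.
- Suppose instead that they lead to lotteries over $\{0,1\}$, which are fair in $M'$ and pay $1$ with probabilities $\frac12\pm\theta$ in $M$. Her regret is $2\theta=\overline W\eta$.

Example 5.1 below attains the coefficient $\frac12$ of the distribution error. In each example the other terms of (6) vanish, so none of the three coefficients can be lowered.

## 5. FROM DISTRIBUTION ERROR TO NATURE ERROR

We now examine the step from (2) to (1). We show that it fails for two separate reasons, and then give conditions under which a bound like (1) holds.

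### 5.1. The printed bound can fail

Both examples have $\overline W=1$ and use no multi-mapping. KS assume that nature does not move at the root. Adding a root with one action meets this convention and changes nothing below.

In the first example, an opponent steers play toward the few nodes where nature's distribution is misrepresented.

*Example 5.1.* Nature draws $(t,b)$ uniformly from $\{1,\dots,K\}\times\{0,1\}$. Player 1 sees only $t$ and announces $m\in\{1,\dots,K\}$. She receives $1$ if $m=t$, and $0$ otherwise. Nature then draws a bit $c$, which equals $b$ with probability $\frac34$ if $m=t$, and is uniform otherwise. Player 2 sees only $(m,c)$ and guesses $b$. He receives $1$ if he is right, and $0$ otherwise. The abstraction merges the two outcomes of $c$.

The reward error is zero, as are the errors at nature's heights and at Player 1's height. The function $h$ maps each information set $I$ bijectively onto $f(I)$. Every abstract profile has a unique lift. It satisfies $\sigma_{-0}(s)=\sigma'_{-0}(h(s))$, and is therefore undivided.

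At Player 2's information set $I=(m,c)$, the abstract distribution $\nu'_{f(I)}$ gives mass $\frac1{2K}$ to every pair $(t,b)$. The distribution $\nu_I$ agrees with it, except that it gives $\frac3{4K}$ to $(m,c)$ and $\frac1{4K}$ to $(m,1-c)$. So $\epsilon^0_I=\frac1{2K}$, and the bound (1) equals $\frac1{2K}$.

In every equilibrium of $M'$, Player 1 announces $m=t$. Under the lift, Player 2 ignores $c$ and is right with probability $\frac12$. By guessing $c$ he would be right with probability $\frac34$. His regret is thus $\frac14$, which violates (1) for every $K\ge3$. Here $\epsilon^D_I=\frac12$, so (6) holds with equality.

In the second example, an undivided lift leaks information through the choice among merged actions.

*Example 5.2.* Nature draws $(b,c)$, where $b$ is a uniform bit and $c$ is a bit equal to $b$ with probability $\frac34$. Player 1 sees both and announces a bit $m$. Player 2 sees only $m$ and guesses $b$. A payoff of $1$ goes to Player 2 if he is right, and to Player 1 otherwise. The abstraction merges nature's outcomes with the same $b$, and merges the two announcements. Every profile of $M'$ is an equilibrium.

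Lift any such profile by letting Player 1 announce $m=c$. Each information set of Player 2 has one block for each value of $b$. Each block has $\sigma_0(B)=\sigma'_0(B')=\frac12$ and $\sigma_{-0}(B)=\sigma'_{-0}(B')=1$. Player 1's information sets are singletons. So the lift is undivided and every term of (1) is zero. Yet Player 2 gains $\frac14$ by guessing $m$.

### 5.2. A strategy-independent bound

Say that an abstraction has *full support* if nature's probabilities are positive in both games and no block has $B=\emptyset$. We assume this for the rest of the section. For a node $s$ in a block $(B,B')$ of $I$, define the relative error

$$\rho(s)=\left|1-\frac{\nu'_{f(I)}(B')}{\nu_I(B)}\right|.$$

Then $\epsilon^0_I=\sum_{s\in I}\nu_I(s)\rho(s)$. The nature error thus averages $\rho$ as if the players had no influence on which node is reached. We instead let $\hat\epsilon_k$ be the maximum of $\mathbb E[\rho(s_k)]$ over all profiles of $M$. This quantity depends only on the abstraction.

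*Definition 5.3.* A lifted profile is *balanced* if, for each player $i$ and each of her information sets $I$, there is a constant $c_I$ such that every block of $I$ satisfies
$$\frac{\sigma_{-i}(B)}{\sigma_0(B)}=c_I\,\frac{\sigma'_{-i}(B')}{\sigma'_0(B')}.$$

This condition compares nature-weighted averages of the opponents' reach probabilities, whereas Definition 2.1 compares unweighted sums. It plays the role of the matching of opponents' action sequences in Kroer and Sandholm [2016].

If no player actions are merged and there is no multi-mapping, every lift is balanced with $c_I=1$. Indeed, the opponents then contribute the same probability to $s$ as to $h(s)$.

THEOREM 5.4. *Suppose the abstraction has full support, and $\sigma$ is a balanced lift of a Nash equilibrium of $M'$. Then Player $i$ has regret at most*

$$2\epsilon^R+\overline W\sum_{k\in\mathcal H_i}\hat\epsilon_k+\overline W\sum_{k\in\mathcal H_0}\epsilon^0_k.$$

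PROOF. Fix an information set $I$ of Player $i$ with $\sigma_{-i}(I)>0$. View $\mu=\mu_I$ and $\mu'=\mu'_{f(I)}$ as vectors indexed by blocks, and put $u(B)=\mu(B)\,\nu'_{f(I)}(B')/\nu_I(B)$. By balance, $u$ is a positive multiple of $\mu'$. Therefore
$$\|u-\mu'\|_1=\big|\|u\|_1-1\big|\le\|u-\mu\|_1,$$
and so
$$\epsilon^D_I\le2\|u-\mu\|_1=2\sum_{s\in I}\mu_I(s)\rho(s).$$
Under any deviation of Player $i$, the node $s_k$ has law $\mu_I$ given $I_k=I$. Hence $\mathbb E[\epsilon^D_{I_k}]\le2\,\mathbb E[\rho(s_k)]\le2\hat\epsilon_k$. Substitute this into (7). □

Both changes are needed. The lift in Example 5.1 is balanced, so $\hat\epsilon_k$ cannot be replaced by $\epsilon^0_k$. In Example 5.2 we have $\hat\epsilon_k=0$, so "balanced" cannot be replaced by "undivided".

Finally, we consider card abstraction in poker-like games. Call an abstraction a *signal-tree abstraction* if it has no multi-mapping and satisfies the following conditions.

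1. In each game, the nodes at a given height are all pairs $(\omega,\alpha)$ of a sequence $\omega$ of nature's moves and a sequence $\alpha$ of players' moves. Nature's probabilities depend only on $\omega$.
2. In each game, the information sets at a given height are the sets $J\times\{\alpha\}$, where $J$ ranges over a partition that does not depend on $\alpha$.
3. Only nature's moves are abstracted: $h(\omega,\alpha)=(h(\omega),\alpha)$.

COROLLARY 5.5. *For a signal-tree abstraction with full support, the lift of every Nash equilibrium of $M'$ satisfies the printed bound (1).*

PROOF. No player actions are merged, so the lift is balanced. The value $\rho(\omega,\alpha)$ depends only on $\omega$, and $\omega$ has law $\sigma_0$ under every profile. So, for any fixed $\alpha$,
$$\hat\epsilon_k=\sum_J\sigma_0(J)\,\epsilon^0_{J\times\{\alpha\}}\le\epsilon^0_k.$$
Apply Theorem 5.4. □

## 6. DISCUSSION

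We derived the abstraction bound from one observation: a deviation in the real game has an abstract imitation that produces nearly the same distribution of abstract outcomes. The distance between the two distributions does not grow at an opponent's move. It grows by at most the nature error at nature's move, and by at most the expected distribution error at the deviator's move. Since no optimality is needed at individual information sets, self-trembling equilibria play no part. Multi-mapping costs only the redrawing of $y_k$.

The counterexamples concern only the conversion of distribution error into a quantity that can be computed before solving the game. Theorem 5.4 performs this conversion for balanced lifts under full support. It would be useful to know which action abstractions always admit a balanced lift, and how to search efficiently for abstractions with small $\hat\epsilon_k$.

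## REFERENCES

DERMAN, C. AND STRAUCH, R. E. 1966. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics 37*, 1.

GILPIN, A. AND SANDHOLM, T. 2007. Lossless abstraction of imperfect information games. *Journal of the ACM 54*, 5.

KEARNS, M. AND SINGH, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning 49*.

KROER, C. AND SANDHOLM, T. 2014. Extensive-form game abstraction with bounds. In *ACM Conference on Economics and Computation (EC)*. Extended version with appendix.

KROER, C. AND SANDHOLM, T. 2016. Imperfect-recall abstractions with bounds in games. In *ACM Conference on Economics and Computation (EC)*. arXiv:1409.3302.

KROER, C. AND SANDHOLM, T. 2018. A unified framework for extensive-form game abstraction with bounds. In *Conference on Neural Information Processing Systems (NeurIPS)*.

KUHN, H. W. 1953. Extensive games and the problem of information. In *Contributions to the Theory of Games II*. Princeton University Press.

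LANCTOT, M., GIBSON, R., BURCH, N., ZINKEVICH, M., AND BOWLING, M. 2012. No-regret learning in extensive-form games with imperfect recall. In *International Conference on Machine Learning (ICML)*.

LOBEL, S. AND PARR, R. 2024. An optimal tightness bound for the simulation lemma. arXiv:2406.16249.

SANDHOLM, T. AND SINGH, S. 2012. Lossy stochastic game abstraction with bounds. In *ACM Conference on Electronic Commerce (EC)*.

WAUGH, K., SCHNIZLEIN, D., BOWLING, M., AND SZAFRON, D. 2009. Abstraction pathologies in extensive games. In *International Conference on Autonomous Agents and Multi-Agent Systems (AAMAS)*.
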